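# Optimal Drift Estimation up to the Boundary of a Square-Root Diffusion Using Gamma Kernels, from Low to High Sampling Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the drift of a stationary, mean-reverting diffusion with square-root volatility at the origin can be estimated from $n$ observations taken $\Delta$ apart. Both coefficients are unknown. The drift has $p\ge2$ bounded derivatives and the squared volatility has $p+1$. We give an explicit rate in terms of $n$, $\Delta$, the design point $x\in[0,1]$ and the Feller index $\nu$. It is attained by inserting Gamma kernel regressions into the backward Kolmogorov equation. The result holds as $n\Delta\to\infty$, uniformly over all $\Delta$ below a constant that depends only on the model class. A matching lower bound holds at all these frequencies when $\nu>1$, and for every $\nu>0$ when $\Delta$ is fixed. For fixed $\Delta$ in this range, the minimax rate is $n^{-p/(2p+\nu+2)}$ at the origin and $n^{-p/(2p+5)}$ in the interior. The boundary is therefore easier than the interior exactly when $\nu<3$.

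**Keywords:** Square-root diffusion; Gamma kernel; boundary estimation; minimax rate; low-frequency data; backward equation.

**JEL classification numbers:** C13; C14; C22; E43.

## 1 Introduction

This paper asks how well the drift of a nonnegative diffusion can be recovered from discrete data at and near the origin. Let $X$ be the stationary solution on $[0,\infty)$ of

$$dX_t=\mu(X_t)\,dt+\sqrt{2v(X_t)}\,dW_t,\qquad v(0)=0<v'(0),\quad \mu(0)>0. \tag{1}$$

It is observed at times $0,\Delta,\dots,n\Delta$, and $T=n\Delta$ is the span. The leading example is the model of Cox, Ingersoll and Ross (1985; CIR). The Feller index is $\nu=\mu(0)/v'(0)$. The stationary density behaves like $y^{\nu-1}$ near zero, and zero is attainable exactly when $\nu<1$.

Gospodinov and Hirukawa (2008) study time series regression with asymmetric kernels, including the Gamma kernel of Chen (2000, 2002), and apply it to (1). Their purpose is to estimate spot rate dynamics reliably near the boundary and where data are sparse. Two obstacles separate their theory from that purpose. First, it concerns a conditional mean at a fixed horizon, which is not the drift. The higher-order approximations of Stanton (1997) reduce the gap, but their variance grows exponentially with the order (Fan and Zhang, 2003). Second, it requires a design density bounded above and away from zero, which in (1) forces $\nu=1$.

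Optimal rates are known for nondegenerate diffusions. Hoffmann (1999) obtains $T^{-p/(2p+1)}$ at high frequency. Gobet, Hoffmann and Reiß (2004) obtain $n^{-p/(2p+5)}$ for fixed $\Delta$, in $L^2$ over an interior subinterval, for a reflected diffusion on $[0,1]$. Chorowski (2018) constructs a volatility estimator that is optimal in both regimes. He notes that the spectral method is unstable at the boundary and leaves joint asymptotics in $\Delta$ and $T$ open. Nickl (2024) treats multivariate reflected diffusions. Likelihood theory for the square-root case is developed within the parametric CIR family (Ben Alaya, Kebaier and Tran, 2017). Minimax results for degenerate designs (Gaïffas, 2005) and for Gamma kernels (Ouimet, 2026) concern direct regression and density estimation.

We find the pointwise minimax rate for the drift in (1), under the smoothness and mean-reversion conditions of Section 2.2. One formula covers the origin, the interior and the layer between them, for all sampling intervals up to a constant $\Delta_0$. The upper bound holds for every $\nu$. The lower bound matches it except in one zone, where $\nu\le1$, the sampling is very frequent and $x$ is very close to zero. There are no logarithmic losses.

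The estimator needs no eigenfunctions. The conditional moments of $X_t$ solve the backward equation at every horizon $t$, so the coefficients can be read off at a horizon where time derivatives are estimable by *centered* differences. These have bounded weights and an exponentially small error. At the origin the backward equation is of first order, which is why the problem is less ill-posed there.

Section 2 presents the estimator, the two bounds and a data-driven smoothing parameter. Section 3 draws the implications for spot rate models, and Section 4 concludes. The proofs are in two appendices.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for two-sided bounds. Unless stated otherwise, constants depend only on the numbers $p$ and $B$ introduced below. Primes denote derivatives in the state variable, $L=v\,\partial^2+\mu\,\partial$ is the generator, and $P_t$ is the transition semigroup.

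## 2 Drift Estimation Using Gamma Kernels for Discretely Sampled Diffusions

### 2.1 The Estimator

Fix an integer $p\ge2$ and a design point $x\in[0,1]$. Let

$$\phi(y)=(y,\ \log(1+y))^\top,\qquad m(t,y)=E\{\phi(X_t)\mid X_0=y\}.$$

The backward equation at $x$ reads

$$\partial_tm(t,x)=A(t)\theta,\qquad A(t)=[\,m''(t,x),\ m'(t,x)\,],\qquad \theta=(v(x),\mu(x))^\top. \tag{2}$$

Lemma B2 shows that the $2\times2$ matrix $A(t)$ is invertible for every $t$.

The Gamma kernel and its spread are

$$K_b(y)=\frac{y^{x/b}e^{-y/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad \ell(b)=\sqrt{b(x+b)}.$$

For a lag $j\le n/2$, let $\hat m_{j,b}$ be the $\mathbb R^2$-valued polynomial $P$ of degree at most $p+2$ that minimizes

$$\sum_{0\le i<n/2}\big|\phi(X_{(i+j)\Delta})-P(X_{i\Delta})\big|^2K_b(X_{i\Delta})\mathbf 1\{X_{i\Delta}\le2\}.$$

Put $\hat A_{j,b}=[\hat m_{j,b}''(x),\hat m_{j,b}'(x)]$. Given $b$, define

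$$q=\max(1,\Delta/b),\qquad J=p+\lceil p\log q\rceil,\qquad \tilde b=b\,q^{1/(4p)}.$$

The time derivative at horizon $8J\Delta$ is estimated by

$$\hat D=\frac1\Delta\sum_{0<|i|\le J}c_i\,\hat m_{8J+i,\tilde b}(x),\qquad c_i=\frac{(-1)^{i+1}(J!)^2}{i\,(J-i)!\,(J+i)!}.$$

These are the usual centered difference weights. They satisfy $c_{-i}=-c_i$ and $|c_i|\le1/|i|$. The estimator is

$$(\hat v_b(x),\hat\mu_b(x))^\top=\hat A_{1,b}^{-1}\,\hat A_{1,\tilde b}\;\hat A_{8J,\tilde b}^{-1}\,\hat D, \tag{3}$$

and it is set to zero whenever it is undefined.

The last two factors solve (2) at the long horizon. They use the larger parameter $\tilde b$ because long-horizon responses are noisy. The first two factors remove the resulting extra bias by means of the one-step regression. This step resembles multiplicative bias correction (Hagmann and Scaillet, 2007), and it disappears when $b\ge\Delta$.

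### 2.2 Asymptotic Properties of the Estimator

For $B\ge1$, let $\mathcal D=\mathcal D(p,B)$ consist of the pairs $(\mu,v)$ that satisfy the following conditions.

**(A1)** $\mu$ and $v$ are infinitely differentiable on $[0,\infty)$, and each derivative of positive order is bounded. Moreover, $|\mu^{(k)}|\le B$ for $1\le k\le p$ and $|v^{(k)}|\le B$ for $1\le k\le p+1$.

**(A2)** $v(0)=0$, $v(y)\ge y/B$, and $1/B\le\mu(0)\le B$.

**(A3)** $\mu(y)\le B-y/B$.

Derivatives of higher order than those named in (A1) enter no constant, so the effective smoothness is $p$. Giving the volatility one more derivative than the drift follows Gobet et al. (2004). Every CIR model with positive parameters belongs to $\mathcal D$ for large $B$.

Define

$$V(b)=\ell(b)(x+b)^{\nu-1},\qquad I(b)=\frac{n\Delta\,V(b)\,b^2}{(b+\Delta)^2(x+b+\Delta)}.$$

The function $\ell(b)^{2p}I(b)$ is increasing, with elasticity between $p+1/2$ and $2p+\nu+2$. Let $b^*$ and the rate $r$ be given by

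$$\ell(b^*)^{2p}I(b^*)=1,\qquad r=\ell(b^*)^p. \tag{4}$$

Both depend on the model only through $\nu$. Both tend to zero as $T\to\infty$, uniformly over $\mathcal D$, $x\in[0,1]$ and $\Delta\le1$.

**Theorem 1.** *There is $\Delta_0=\Delta_0(p,B)\in(0,1]$ with the following property. For every $\epsilon>0$ and $C_0\ge1$ there are $M$ and $T_0$ such that*

$$\Pr\{|\hat\mu_b(x)-\mu(x)|>Mr\}\le\epsilon$$

*for all $(\mu,v)\in\mathcal D$, $x\in[0,1]$, $\Delta\le\Delta_0$, $T\ge T_0$ and nonrandom $b\in[b^*/C_0,\,C_0b^*]$.*

The proof is in Appendix A.1.

**Theorem 2.** *Fix $\nu>0$ and $B\ge2(\nu+1/\nu)$. There are $c>0$ and $T_0$, depending on $p,B,\nu$, such that the following holds for all $x\in[0,1]$, $\Delta\le1$ and $T\ge T_0$. Compute $b^*$ and $r$ at this $\nu$, and suppose that*

$$\nu>1\qquad\text{or}\qquad b^*\le x+\Delta. \tag{5}$$

*Then $\mathcal D$ contains two models, each with rate (4) of order $r$, such that every estimator $\tilde\mu$ satisfies*

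$$\Pr\{|\tilde\mu-\mu(x)|\ge cr\}\ge1/4$$

*under at least one of them. One of the two is the CIR model $v(y)=y$, $\mu(y)=\nu-y$.*

The proof is in Appendix A.2.

Thus $r$ is the minimax rate whenever $\Delta\le\Delta_0$ and (5) holds. If $\Delta$ is fixed, (5) holds for every $\nu$ once $n$ is large. Solving (4) gives five regimes.

| Regime | Order of $r$ |
|---|---|
| $x\le b^*\le\Delta$ | $(\Delta^2/n)^{p/(2p+\nu+2)}$ |
| $b^*\le x\le\Delta$ | $(\Delta^2x^{3-\nu}/n)^{p/(2p+5)}$ |
| $b^*\le\Delta\le x$ | $(\Delta x^{4-\nu}/n)^{p/(2p+5)}$ |
| $\Delta\le b^*\le x$ | $(x^{2-\nu}/T)^{p/(2p+1)}$ |
| $\max(x,\Delta)\le b^*$ | $T^{-p/(2p+\nu-1)}$ (shown to be optimal for $\nu>1$) |

#### 2.2.1 Discussion of results

**The smoothing parameter is a time.** Starting from $x$, the process moves a distance of order $\ell(b)$ in time $b$. This is also the spread of the Gamma kernel. Comparing $b^*$ with $\Delta$ therefore decides, at every design point, whether the data behave as a high-frequency or a low-frequency sample.

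**Boundary versus interior.** At a fixed $x>0$, the third and fourth rows give the exponents of Gobet et al. (2004) and Hoffmann (1999). For fixed $\Delta\le\Delta_0$, the rate at the origin is faster than the interior rate exactly when $\nu<3$. With $\nu>1$ and sufficiently frequent sampling, the threshold is $\nu=2$.

**Frequency is a local notion.** The high-frequency regime is $n\Delta^{2p+\nu}\lesssim1$ at the origin and $n\Delta^{p+3/2}\lesssim1$ at a fixed interior point. One sample can thus be high-frequency at the boundary and low-frequency inside. For given $n$ and $\nu>1$, the best interval for estimating $\mu(0)$ is $\Delta\asymp n^{-1/(2p+\nu)}$, which gives the rate $n^{-p/(2p+\nu)}$.

**Limits of the results.** The constant $\Delta_0$ is not evaluated, and larger intervals are not covered by Theorem 1. When (5) fails, we do not claim that $r$ is optimal. The proof also gives $\hat v_b(x)-v(x)=O_p(r)$, but we make no optimality claim for the volatility.

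### 2.3 Selection of the Smoothing Parameter

The unknown $\nu$ enters (4) only through the local sample size $nV(b)$. As in Gaïffas (2005), it can be replaced by a count. Let

$$N(b)=\#\{0\le i<n:|X_{i\Delta}-x|\le\ell(b)\},$$

and let $\hat b$ be the smallest $b\in\{1,\frac12,\frac14,\dots\}$ with

$$\frac{\ell(b)^{2p}\,\Delta\,N(b)\,b^2}{(b+\Delta)^2(x+b+\Delta)}\ge1. \tag{6}$$

If there is no such $b$, put $\hat b=1$.

**Theorem 3.** *The conclusion of Theorem 1 holds for $\hat\mu_{\hat b}(x)$, over the same range of models, $x$ and $\Delta$.*

The proof is in Appendix A.3. This estimator uses only the data, $\Delta$ and $p$.

## 3 Implications for Diffusion Models of the Spot Rate

Consider the CIR model $dX_t=\kappa(\bar\theta-X_t)dt+\sigma X_t^{1/2}dW_t$. Regressing $(X_{t+\Delta}-X_t)/\Delta$ on $X_t$ targets $\mu(x)(1-e^{-\kappa\Delta})/(\kappa\Delta)$. At fixed $\Delta$, no choice of kernel removes this error. Estimator (3) removes it throughout $\mathcal D$ when $\Delta\le\Delta_0$.

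Both CIR calibrations that Gospodinov and Hirukawa (2008) take from Chapman and Pearson (2000) have $\nu=2\kappa\bar\theta/\sigma^2\approx6$. Take $p=2$ and $\nu=6$.

- For fixed $\Delta\le\Delta_0$, the minimax rate is $n^{-1/6}$ at zero and $n^{-2/9}$ in the interior.
- With very frequent sampling, the corresponding rates are $T^{-2/9}$ and $T^{-2/5}$.

For such models the loss of precision near zero is intrinsic, and no boundary correction can avoid it. The ordering reverses when rates spend much time near zero. With $\nu=1$ and fixed $\Delta\le\Delta_0$, the rate at the origin is $n^{-2/7}$. These are asymptotic statements, and we report no simulations.

## 4 Conclusion

Gamma kernel regressions combined with the backward equation estimate the drift of a square-root diffusion at an explicit rate, up to and including the boundary. Under (A1)–(A3), $\Delta\le\Delta_0$ and (5), no estimator has a faster rate. Larger sampling intervals, the zone excluded by (5), adaptation to $p$ and multifactor models are not treated here.

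## A Appendix A: Proofs of Theorems

We use the notation and lemmata of Appendix B. In particular, $\pi$ is the stationary law, $f$ is its density, and $S=vf$.

### A.1 Proof of Theorem 1

Multiplicative constants may now depend on $C_0$. All $O_p$ statements are uniform over the range in the theorem. Put

$$\kappa=\frac1{4p},\qquad h=\ell(b),\qquad H=\ell(\tilde b),\qquad t=8J\Delta.$$

The symbol $\Lambda$ denotes any quantity $CJ^Ce^{CJ\Delta}$ whose exponents depend only on $p$ and $B$. Finitely many such quantities occur. Since $J\le p+1+p\log q$, we can fix $\Delta_0$ so that each of them is $\lesssim q^\kappa$.

The function $V$ is increasing, and $\ell(ab)\le a\ell(b)$ for $a\ge1$. The definitions therefore give

$$I(b)^{-1/2}\asymp h^p\asymp r,\quad I(\tilde b)^{-1/2}\lesssim q^{-\kappa}r,\quad H^p\le q^{1/4}h^p,\quad \ell(\Delta)\le qh,\quad q\le1/b. \tag{7}$$

They also give $TV(b)\ge bI(b)\gtrsim b^{1-p}\to\infty$ and $q^2\lesssim n$. In particular, $9J\le n/2$ for large $T$.

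For $\beta\in\{b,\tilde b\}$, write

$$\lambda(y)=1+\frac{|y-x|}{\ell(\beta)},\qquad \varsigma(\beta)^2=\frac{\Delta(x+\beta+\Delta)}{nV(\beta)}.$$

Then

$$\varsigma(\beta)\left(\frac1\beta+\frac1\Delta\right)=I(\beta)^{-1/2},\qquad \frac{v(x)}{\ell(\beta)^2}+\frac{|\mu(x)|}{\ell(\beta)}\lesssim\frac1\beta. \tag{8}$$

The proof rests on three lemmata.

**Lemma A1.** *On an event whose probability tends to one, the following hold for $k=0,1,2$.*

*(i) Suppose $|u-P|\le\varepsilon\lambda^{p+3}$ on $[0,2]$, where $P$ is a polynomial of degree at most $p+2$. Then the fit $\hat u$ to the responses $u(X_{i\Delta})$ satisfies $|\hat u^{(k)}(x)-P^{(k)}(x)|\lesssim\varepsilon\,\ell(\beta)^{-k}$.*

*(ii) For $j\le9J$, consider the fit to the residuals $\phi(X_{(i+j)\Delta})-m(j\Delta,X_{i\Delta})$. Its $k$th derivative at $x$ has $L^2$ norm on this event at most $\Lambda\varsigma(\beta)\ell(\beta)^{-k}$. For $j=1$, $\Lambda$ can be replaced by a constant.*

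**Proof.** Write $\ell=\ell(\beta)$, $V=V(\beta)$ and $\omega=\ell K_\beta\mathbf 1_{[0,2]}$. Stirling's formula gives $\omega\lesssim1$ everywhere and $\omega\gtrsim1$ on $[x+\ell/2,x+\ell]$.

The function $y^{\nu-1}K_\beta(y)$ is a Gamma density with shape $x/\beta+\nu$ and scale $\beta$, multiplied by a factor of order $(x+\beta)^{\nu-1}$. The $k$th absolute moment of this density about $x$ is $O(\ell^k)$. Hence $\int\omega\lambda^kd\pi\lesssim V$ for each fixed $k$. Also, the population Gram matrix of the basis $\{(y-x)/\ell\}^k$, with weight $\omega$, has smallest eigenvalue $\gtrsim V$.

By Lemma B1(ii), the corresponding sample sums divided by $nV$ have variance $O(1/(TV))\to0$. So, with probability tending to one, the sample Gram matrix has smallest eigenvalue $\gtrsim nV$ and $\sum_i(\omega\lambda^{2p+5})(X_{i\Delta})\lesssim nV$. The fit reproduces polynomials, and (i) follows.

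For (ii), weighted residuals whose indices differ by at least $j$ are uncorrelated. Since $\phi$ is Lipschitz, (1) gives

$$\operatorname{Var}\{\phi(X_s)\mid X_0=y\}\lesssim e^{Cs}s(y+s),\qquad y\le2.$$

Moreover, $y\lesssim(x+\beta)\lambda(y)$. Each weighted sum of residuals thus has variance $\lesssim j^3e^{Cj\Delta}nV\Delta(x+\beta+\Delta)$. Divide by $(nV)^2$. ■

**Lemma A2.** *Let $u$ be smooth on $[0,2]$, with $|u^{(k)}|\le1$ for $1\le k\le p$ and $|(Lu)^{(p)}|\le1$.*

*(i) There is a polynomial $P$ of degree at most $p+2$, agreeing with $u$ to second order at $x$, such that*

$$|u-P|\lesssim\beta\,\ell(\beta)^p\lambda^{p+3}\quad\text{on }[0,2].$$

*(ii) Suppose also that $u'(x)=0$ and*

$$|(Lu)^{(p)}(y)-(Lu)^{(p)}(x)|\le|\sqrt y-\sqrt x|/\sqrt\Delta\quad\text{on }[0,2].$$

*Then the bound in (i) can be multiplied by $\min(1,\beta/\Delta)^{1/2}$.*

**Proof.** Let $U=u^{(p+1)}$ and $\mu_p=\mu+pv'$. By (17) below,

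$$vU'+\mu_pU=\Psi,\qquad \Psi=(Lu)^{(p)}-\sum_{j=1}^p\alpha_{pj}u^{(j)}.$$

The integrating factor is $Sv^p\asymp y^{\nu+p}$. Integration from zero gives

$$|U(y)|+y|U'(y)|\lesssim\sup_{[0,y]}|\Psi|. \tag{9}$$

Since $\Psi$ is bounded, $|U(y)-U(x)|\lesssim|y-x|/(x+|y-x|)$. The Taylor remainder of degree $p+1$ is therefore $\lesssim|y-x|^{p+2}/(x+|y-x|)$. This proves (i).

For (ii), note that $\alpha_{pj}u^{(j)}$ is Lipschitz for $j\ge2$, while $|\alpha_{p1}u'|\lesssim|y-x|$. Hence $|\Psi(y)-\Psi(x)|\lesssim|\sqrt y-\sqrt x|/\sqrt\Delta$.

Put $\tilde U=U-\Psi(x)/\mu_p(0)$. It solves the same equation with source $\tilde\Psi=\Psi-\Psi(x)\mu_p/\mu_p(0)$. This source satisfies the same increment bound, and $|\tilde\Psi(y)|\lesssim\sqrt{(x+y)/\Delta}$. By (9),

$$|\tilde U(y)|+y|U'(y)|\lesssim\sqrt{(x+y)/\Delta}. \tag{10}$$

If $x\le\beta$, then $\ell(\beta)\asymp\beta$. The Taylor remainder of degree $p+1$ is $\lesssim|y-x|^{p+1}\sqrt{(x+y)/\Delta}$, which suffices.

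If $x>\beta$, use $U'=(\tilde\Psi-\mu_p\tilde U)/v$ and (10) to obtain

$$|U'(y)-U'(x)|\lesssim\frac{|y-x|}{x^{3/2}\sqrt\Delta}\qquad\text{for }|y-x|\le x/2.$$

On this range the Taylor remainder of degree $p+2$ is $\lesssim|y-x|^{p+3}/(x^{3/2}\sqrt\Delta)$. For $|y-x|>x/2$, the same bound follows directly from (10). Since $\ell(\beta)^2\asymp x\beta$, this proves (ii). ■

**Lemma A3.**

$$\Big|\Delta^{-1}\sum_ic_i\,m(t+i\Delta,x)-\partial_tm(t,x)\Big|\le\Lambda\,9^{-J}\ell(\Delta)^p.$$

**Proof.** Let $w$ lie in the sector $|\arg w|\le\pi/6$. We first show that

$$|k(y)|\le|y-x|^p(1+y)^p\quad\Longrightarrow\quad|P_wk(x)|\lesssim\ell(|w|)^p. \tag{11}$$

For $s=|w|\le1$, apply Lemma B3(ii) with $\gamma=s^{-1/2}$. On the set $d(y,x)\le j\sqrt s$, with $j\ge1$, we have $|k|\lesssim j^C\ell(s)^p$. This set has $\pi$-measure $\lesssim j^CV(s)$. Summing over $j$ gives $\|e^{-\gamma d(\cdot,x)}k\|\lesssim V(s)^{1/2}\ell(s)^p$, and (11) follows. For $|w|>1$, write $P_w=P_{1/2}P_{w-1/2}$ and use that the second factor is a contraction on $L^2(\pi)$.

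For a polynomial $Q$ of degree less than $p$, let $\bar LQ$ be the Taylor polynomial of $LQ$ of degree $p-1$ at $x$. The matrix of $\bar L$ in the basis $(y-x)^k$ is bounded. Let $Q_0$ be the Taylor polynomial of degree $p-1$ of a component of $L\phi$, and put $Q_w=e^{w\bar L}Q_0$. Then

$$P_wQ_0(x)=Q_w(x)+w\int_0^1P_{(1-a)w}(L-\bar L)Q_{aw}(x)\,da.$$

This is Dynkin's formula for real $w$, and it extends to the sector by analyticity.

Apply (11) to the integrand and to the Taylor remainder of $L\phi$. Expand $Q_w(x)$ in powers of $w$, and use $|w|\le\ell(|w|)$. It follows that $\partial_wm(w,x)=P_wL\phi(x)$ is a polynomial of degree $p-1$ in $w$ plus $O(e^{C|w|}\ell(|w|)^p)$. On the disc $|w-t|\le t/2$, therefore, $m(w,x)$ is a polynomial of degree $p$ plus an analytic function $F$ with $|F|\le\Lambda t\,\ell(\Delta)^p$.

The centered difference is the derivative at $t$ of the interpolating polynomial with nodes $t+i\Delta$, $|i|\le J$. It is exact for degree $p\le2J$. With $\Omega(w)=\prod_{|i|\le J}(w-t-i\Delta)$, Hermite's formula gives the error as

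$$\frac{\Omega'(t)}{2\pi\mathrm i}\oint_{|w-t|=t/2}\frac{F(w)}{\Omega(w)(w-t)}\,dw.$$

Here $|\Omega'(t)|\le(J\Delta)^{2J}$ and $|\Omega(w)|\ge(t/2)(3J\Delta)^{2J}$. The claim follows. ■

#### A.1.1 Completion of the proof

Write $A_0=A(\Delta)$ and $A_1=A(t)$, and abbreviate

$$\hat A=\hat A_{1,b},\qquad \hat A_0=\hat A_{1,\tilde b},\qquad \hat A_1=\hat A_{8J,\tilde b}.$$

Lemmata A1, A2(i) and B2, together with (7), (8) and $p\ge2$, give

$$\hat A-A_0=O_p(b),\qquad |\hat A_0-A_0|+|\hat A_1-A_1|=O_p(\Lambda\tilde b). \tag{12}$$

We have $\Lambda\tilde b\lesssim b^{1-2\kappa}\to0$. By Lemma B2(iii), all three estimated matrices are invertible with probability tending to one.

Define

$$e=(\hat A-A_0)\theta,\qquad e_0=(\hat A_0-A_0)\theta,\qquad e_1=(\hat A_1-A_1)\theta.$$

The same lemmata and (8) give $e=O_p(r)$ and $e_0=O_p(H^p)$.

Let $\rho=A_1A_0^{-1}$ and $u=m(t,\cdot)-\rho\,m(\Delta,\cdot)$. Then $u'(x)=0$. By Lemma B2, the components of $u/\Lambda$ satisfy the hypotheses of Lemma A2(ii). The regressions defining $\hat A_0$ and $\hat A_1$ share their design and weights. Hence the bias of $e_1-\rho e_0$ is that of the fit to $u$, and

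$$e_1-\rho e_0=O_p\Big(\Lambda H^p\min(1,\tilde b/\Delta)^{1/2}+\Lambda I(\tilde b)^{-1/2}\Big)=O_p(\Lambda q^{-\kappa}r). \tag{13}$$

The last step uses $\frac14+\frac{\kappa-1}2\le-\kappa$.

Next put $e_2=\hat D-A_1\theta$. It has three parts.

- The stochastic part is $O_p(\Lambda\varsigma(\tilde b)/\Delta)$, by Lemma A1(ii).
- The smoothing bias is at most $\Lambda H^p\min(1,\tilde b/\Delta)$. The bound with $\tilde b/\Delta$ comes from Lemma A2(i) at each lag. For the other bound, write each $m(t+i\Delta,\cdot)-m(t-i\Delta,\cdot)$ as a time integral. Lemma B2(i) then bounds the $p$th derivative of $\Delta^{-1}\sum_ic_im(t+i\Delta,\cdot)$ by $\Lambda$.
- The discretization error is at most $\Lambda9^{-J}q^ph^p\le\Lambda q^{-p}h^p$, by Lemma A3.

Thus $e_2=O_p(\Lambda q^{-\kappa}r)$.

Finally, let $G=\hat A_0\hat A_1^{-1}$. Since $\hat D=\hat A_1\theta-e_1+e_2$,

$$G\hat D=A_0\theta+(\mathrm{Id}-G\rho)e_0-G(e_1-\rho e_0-e_2).$$

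By (12), $G=O_p(\Lambda)$ and $\mathrm{Id}-G\rho=O_p(\Lambda\tilde b)$. The second term on the right is $O_p(\Lambda bq^{\kappa+1/4}r)=O_p(r)$, because $b\le1/q$. The third is $O_p(\Lambda q^{-\kappa}r)=O_p(r)$, by (13).

Hence $G\hat D=\hat A\theta+O_p(r)$. Multiplying by $\hat A^{-1}=O_p(1)$ proves the theorem. ■

### A.2 Proof of Theorem 2

Constants may now depend on $\nu$. Write $b=b^*$ and $h=\ell(b)$, and take $v(y)=y$, $\mu(y)=\nu-y$.

For small fixed $\varepsilon>0$, we construct $(\mu_1,v_1)\in\mathcal D$ with $|\mu_1(x)-\mu(x)|\gtrsim\varepsilon h^p$. We show that one of the two Kullback–Leibler divergences between the samples is $\lesssim\varepsilon^2+o(1)$. Pinsker's inequality and the two-point argument then give the theorem.

#### A.2.1 The case $b>2\Delta$

Let $\chi\ge0$ be smooth, supported in $[-1,1]$, with $\chi(0)=1$. Put $v_1=v$ and

$$\mu_1(y)=\mu(y)+\varepsilon h^p\chi(5(y-x)/h).$$

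This model is in $\mathcal D$ for small $\varepsilon$.

If $\nu>1$, neither process reaches zero. If $\nu\le1$, then (5) gives $b<2x$, so the perturbation is supported in $[x/2,3x/2]$. In both cases Girsanov's theorem bounds the divergence of the continuous records by

$$\mathrm{KL}(\pi,\pi_1)+\frac T4\int\frac{(\mu_1-\mu)^2}{v}\,d\pi\ \lesssim\ \varepsilon h^p+\varepsilon^2h^{2p}\,Th(x+b)^{\nu-2}.$$

For the first term we used $0\le\int_y^\infty(\mu_1-\mu)/v\lesssim\varepsilon h^p(1+|\log y|)$. The second term is of order $\varepsilon^2h^{2p}I(b)=\varepsilon^2$.

The index changes by $O(h^p)$. Since $x+b\ge h$, this changes $I(b)$, and hence $r$, by a bounded factor.

#### A.2.2 The case $b\le2\Delta$

**The alternative.** Following Gobet et al. (2004), we change $S$ and keep $f$ fixed. Set

$$S_1=\frac S{1+\eta},\qquad v_1=\frac v{1+\eta},\qquad \mu_1=\frac{S_1'}f=\frac\mu{1+\eta}-\frac{v\eta'}{(1+\eta)^2}.$$

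With $\bar\eta=\varepsilon bh^{p-1}$, choose $\eta$ and its supporting interval $\mathcal W$ as follows.

- **(a)** If $x\ge2h$, let $\mathcal W=[x-h,x+h]$ and $\eta(y)=\bar\eta\,\chi((y-x)/h)S(y)/S(x)$. Here $\chi$ is smooth, odd and supported in $[-1,1]$, with $\chi'(0)=1$.
- **(b)** If $x<2h$, then $h\asymp b$. Let $\mathcal W=[0,3h]$ and $\eta(y)=\bar\eta\,\chi(y/h)$. Here $\chi$ is smooth, equals one on $[0,2]$ and vanishes beyond $3$.

In both cases $|\eta^{(k)}|\lesssim\bar\eta h^{-k}$, and $y\lesssim h^2/b$ on $\mathcal W$. Therefore

$$|(v_1-v)^{(k)}|\lesssim\varepsilon h^{p+1-k},\qquad|(\mu_1-\mu)^{(k)}|\lesssim\varepsilon h^{p-k}.$$

The model is in $\mathcal D$ and has index $\nu$. Evaluation at $x$ gives $|\mu_1(x)-\mu(x)|\asymp\varepsilon h^p$.

Let $\mathsf p_s$ and $\mathsf p^1_s$ be the symmetric transition densities with respect to the common law $\pi$. Write $\ell=\ell(\Delta)$ and $V=V(\Delta)$. We will prove

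$$\iint\frac{(\mathsf p^1_\Delta-\mathsf p_\Delta)^2}{\mathsf p_\Delta}\,d\pi\,d\pi\lesssim\Theta^2,\qquad\Theta=\bar\eta\,\pi(\mathcal W)^{1/2}\,\frac h\ell. \tag{14}$$

This suffices. By the Markov property, the divergence is at most $n$ times the left side. Also $\pi(\mathcal W)\asymp V(b)$, so $n\Theta^2\asymp\varepsilon^2h^{2p}I(b)=\varepsilon^2$.

**A weighted bound.** For $\gamma\ge0$, let $\|\cdot\|_\gamma$ be the $L^2$ norm under $\pi$ after multiplication by $e^{\gamma d(\cdot,x)}$ in each free variable. We claim that

$$\|\mathsf p^1_\Delta-\mathsf p_\Delta\|_\gamma\lesssim\Theta V^{-1/2}e^{1.2\gamma^2\Delta}. \tag{15}$$

For small $\varepsilon$, both models have $v(y)/y\le1.05$. Lemma B3(ii) and duality give, for either kernel, for $z\in\mathcal W$, $s\le\Delta$ and $i,j\in\{0,1\}$,

$$\|\partial_z^j\partial_s^i\mathsf p_s(z,\cdot)\|_\gamma\lesssim s^{-i}\ell_z(s)^{-j}V_z(s)^{-1/2}e^{1.1\gamma^2s+C\gamma\sqrt\Delta}. \tag{16}$$

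Here we used $d(z,x)\lesssim\sqrt\Delta$. For $s\ge\Delta/2$ we have $\ell_z(s)\asymp\ell$ and $V_z(s)\asymp V$.

In every product below, the times add up to $\Delta$. The exponential factors from (16) and Lemma B3(i) therefore combine to at most $Ce^{1.2\gamma^2\Delta}$, and we suppress them.

Put $\zeta=1/S_1-1/S=\eta/S$, and define the fluxes $\Phi_s=S\,\partial_z\mathsf p_s$ and $\Phi^1_s=S_1\partial_z\mathsf p^1_s$. The two Dirichlet forms have the same domain, so Duhamel's formula gives

$$(\mathsf p^1_\Delta-\mathsf p_\Delta)(y,y')=\int_0^\Delta\!\!\int_{\mathcal W}\zeta(z)\,\Phi^1_s(z,y)\,\Phi_{\Delta-s}(z,y')\,dz\,ds.$$

We treat $s\le\Delta/2$. The other half is the same with the two models exchanged. Decompose

$$\zeta(z)\Phi_{\Delta-s}(z,y')=\partial_zw_s(z,y')+a_s(y')\,\frac{\mathbf 1_{\mathcal W}(z)}{|\mathcal W|},$$

where $w_s$ vanishes to the right of $\mathcal W$. In case (a), take $a_s=\int\zeta\Phi_{\Delta-s}\,dz$. In case (b), take $a_s=0$. In both cases $w_s$ is supported in $\mathcal W$.

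Since $\zeta\Phi=\eta\,\partial_z\mathsf p$, (16) gives

$$\sup_z\big(\|w_s(z,\cdot)\|_\gamma+\Delta\|\partial_sw_s(z,\cdot)\|_\gamma\big)\lesssim\bar\eta\,h\,\ell^{-1}V^{-1/2}.$$

Let $L^1$ and $P^1_s$ be the generator and semigroup of the alternative, acting on the first variable. The contribution of $w$ is

$$-\int_0^{\Delta/2}L^1P^1_sw_s\,ds=w_0-P^1_{\Delta/2}w_{\Delta/2}+\int_0^{\Delta/2}P^1_s\,\partial_sw_s\,ds.$$

By Lemma B3(i) and the support of $w$, its norm is $\lesssim\Theta V^{-1/2}$.

It remains to treat $a_s$ in case (a). There $\int\zeta=0$ and $\partial_z\Phi_s=f\,\partial_s\mathsf p_s$, so

$$\|a_s\|_\gamma\lesssim\Big(\int|\zeta|\Big)\pi(\mathcal W)\,\Delta^{-1}V^{-1/2}\lesssim\frac{\bar\eta h^2}{x\Delta}V^{-1/2}.$$

For $z\in\mathcal W$ we have $z\asymp x$, and (16) gives

$$\int_0^{\Delta}\|\Phi^1_s(z,\cdot)\|_\gamma\,ds\lesssim x^\nu\int_0^\Delta s^{-3/4}(x+s)^{-1/4-\nu/2}ds\lesssim x^{\nu/2-1/4}\min(x,\Delta)^{1/4}.$$

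The product of these two bounds is of order

$$\Theta V^{-1/2}\{h/\min(x,\ell)\}^{1/2}\lesssim\Theta V^{-1/2}.$$

This proves (15).

**Division by the transition density.** With $\varrho=e^{-\Delta}$, the CIR kernel is

$$\mathsf p_\Delta(y,y')=\frac{\Gamma(\nu)}{(1-\varrho)^\nu}\exp\Big\{-\frac{\varrho(y+y')}{1-\varrho}\Big\}\sum_{k\ge0}\frac{\xi^{2k}}{k!\,\Gamma(k+\nu)},\qquad\xi=\frac{\sqrt{\varrho yy'}}{1-\varrho}.$$

By the asymptotics of the modified Bessel function, the series is of order $e^{2\xi}(1+\xi)^{1/2-\nu}$. Using $\varrho\le\sqrt\varrho$ and $\sqrt\varrho/(1-\varrho)\le1/\Delta$, we obtain

$$\mathsf p_\Delta(y,y')\gtrsim\Delta^{-1/2}\big(\Delta+\sqrt{yy'}\big)^{1/2-\nu}e^{-d(y,y')^2/(4\Delta)}.$$

Let $E_k$ be the set where $k\le\{d(y,x)+d(y',x)\}/\sqrt\Delta<k+1$. On $E_k$, the ratio $(\Delta+\sqrt{yy'})/(\Delta+x)$ and its reciprocal are $\lesssim(1+k)^2$. Hence

$$1/\mathsf p_\Delta\lesssim V(1+k)^Ce^{(k+1)^2/4}\quad\text{on }E_k.$$

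Taking $\gamma=k/(2.4\sqrt\Delta)$ in (15) gives

$$\iint_{E_k}(\mathsf p^1_\Delta-\mathsf p_\Delta)^2d\pi\,d\pi\lesssim\Theta^2V^{-1}e^{-k^2/2.4}.$$

The product of these bounds is summable in $k$, which proves (14). ■

### A.3 Proof of Theorem 3

The left side of (6) is nondecreasing in $b$. Since $EN(b)\asymp nV(b)$, its expectation is of order $\ell(b)^{2p}I(b)$.

Choose $C_0$ so large that this expectation is below $1/4$ at a grid point in $[b^*/C_0,b^*]$ and above $4$ at a grid point in $[b^*,C_0b^*]$. By Lemma B1(ii), the relative variance of $N(b)$ at these two points is $O(1/(TV(b)))\to0$.

Thus $\hat b\in[b^*/C_0,C_0b^*]$ with probability tending to one. This interval contains boundedly many grid points. Apply Theorem 1 to each of them. ■

## B Appendix B: Auxiliary Results

Let $S=\exp\int\mu/v$, scaled so that $f=S/v$ is a probability density. We use the following standard facts about scalar diffusions. Equation (1) has a unique nonnegative solution, with finite moments of all orders and stationary law $\pi(dy)=f(y)dy$. Its semigroup is self-adjoint on $L^2(\pi)$, with Dirichlet form $\int Su'w'\,dy$. Every $u$ in the domain of $L$ satisfies

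$$S(y)u'(y)=\int_0^yLu\,d\pi.$$

The norm of $L^2(\pi)$ is written $\|\cdot\|$.

**Lemma B1.** *The following hold on $\mathcal D$.*

*(i) $f\asymp y^{\nu-1}$ and $S\asymp y^\nu$ on $(0,5]$, and $f\lesssim y^{\nu-1}e^{-y/C}$ on $(0,\infty)$.*

*(ii) $\operatorname{Var}\{\sum_{i<n}k(X_{i\Delta})\}\lesssim(n/\Delta)\|k\|^2$ for $\Delta\le1$.*

*(iii) If $g$ is smooth and all its derivatives have polynomial growth, then $P_sg(y)$ is smooth on $[0,\infty)^2$. Its derivatives have polynomial growth in $y$, locally uniformly in $s$.*

**Proof.** We have $\mu/v=\nu/y+O(1)$ on bounded intervals and $\mu/v\le-1/(2B^2)$ for $y\ge2B^2$. This gives (i). It also shows that

$$\sup_{y>1}\pi[y,\infty)\int_1^y\frac1S\qquad\text{and}\qquad\sup_{y<1}\pi[0,y]\int_y^1\frac1S$$

are bounded. By Hardy's inequality (Muckenhoupt, 1972), $\|u-u(1)\|^2$ is at most four times the larger supremum times $\int Su'^2$. The spectral gap is therefore bounded below, and summing covariances gives (ii).

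For (iii), the functions $\partial_s^iP_sg=P_sL^ig$ are continuous and have polynomial growth. Also,

$$u'(y)=\int_0^1Lu(ay)\,\frac{yf(ay)}{S(y)}\,da,$$

and the weight is $a^{\nu-1}$ times a smooth function of $(a,y)$. Each use of this identity gains one derivative. For $y\ge1$, the ratio $|\mu|/v$ is bounded. The equation $vu''+\mu u'=Lu$ on unit intervals then transfers polynomial growth to the derivatives. ■

The next proof uses the differentiated backward equation as in Ethier (1978), the reflection coupling of Lindvall and Rogers (1986), and the two-particle argument of Karlin and McGregor (1959).

**Lemma B2.** *For $s>0$ and $x\in[0,1]$:*

*(i) $\sup_y\{|\partial_y^km(s,y)|+|\partial_y^k\partial_sm(s,y)|\}\lesssim e^{Cs}$ for $1\le k\le p$;*

*(ii) $|\partial_y^p\partial_sm(s,y)-\partial_y^p\partial_sm(s,x)|\lesssim e^{Cs}|\sqrt y-\sqrt x|/\sqrt{\min(s,1)}$;*

*(iii) $|A(s)|+|A(s)^{-1}|\lesssim e^{Cs}$.*

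**Proof.** Let $L_k=v\,\partial^2+(\mu+kv')\partial$. Leibniz's rule gives

$$(Lu)^{(k)}=L_ku^{(k)}+\sum_{j=1}^k\alpha_{kj}u^{(j)},\qquad\alpha_{kj}=\binom k{j-1}\mu^{(k-j+1)}+\binom k{j-2}v^{(k-j+2)}, \tag{17}$$

where $\binom k{-1}=0$. For $k\le p$ these coefficients are bounded. For $j\ge2$ they are also Lipschitz.

(i) Let $g$ be a component of $\phi$ or $L\phi$. Its derivatives of orders $1,\dots,p$ are bounded. By (17), $G_k=\partial_y^kP_sg$ solves

$$\partial_sG_k=L_kG_k+\sum_{j\le k}\alpha_{kj}G_j.$$

Lemma B1(iii) justifies the Feynman–Kac formula for the $L_k$-diffusion with potential $\alpha_{kk}$. Induction on $k$ proves (i).

(ii) The $L_p$-diffusion has index $\nu+p>1$, so it stays positive. In the coordinate $\int_0^yv^{-1/2}$ it has constant volatility and drift $\tilde\mu/\sqrt v$, where $\tilde\mu=\mu+(p-\frac12)v'$. The derivative of this drift in the new coordinate is $\tilde\mu'-\tilde\mu v'/(2v)$. It is bounded above, because $\tilde\mu v'>0$ near zero and $|\tilde\mu v'|/v$ is bounded elsewhere.

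Drive two copies by opposite Brownian motions until they meet. Their distance $Z$ obeys $dZ\le2\sqrt2\,dW+CZ\,dt$. The probability that they have not met by time $s$ is thus $\lesssim Z_0/\sqrt{\min(s,1)}$, and $Z_0\lesssim|\sqrt y-\sqrt x|$. Apply this bound to the Duhamel representation of $G_p$, whose initial value and source are bounded by (i). The case $x=0$ follows by continuity.

(iii) Only the inverse needs proof. The components $m_1',m_2'$ of $m'$ solve $\partial_sw=L_1w+\mu'w$. For $y<z$, put

$$D(s,y,z)=m_2'(s,y)m_1'(s,z)-m_1'(s,y)m_2'(s,z).$$

This vanishes on the diagonal. At $s=0$ it equals $\psi(z)-\psi(y)$, where $\psi(y)=-1/(1+y)$.

Let $Y,Z$ be independent $L_1$-diffusions started at $y,z$, and let $\tau$ be their meeting time. The Feynman–Kac formula gives

$$D(s,y,z)\ge e^{-2Bs}E\{\psi(Z_{s\wedge\tau})-\psi(Y_{s\wedge\tau})\}.$$

By (A1) and (A2), $|(L_1\psi)'|\le C\psi'$. Dynkin's formula and Gronwall's inequality then give

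$$D(s,y,z)\ge e^{-Cs}\{\psi(z)-\psi(y)\}.$$

Divide by $z-y$ and let $z\downarrow y=x$. This yields $|\det A(s)|\ge e^{-Cs}/4$. ■

For the last lemma, put $\bar a=\sup_yv(y)/y$ and $d(y,z)=2|\sqrt y-\sqrt z|$. Let $\ell_z$ and $V_z$ denote $\ell$ and $V$ with $x$ replaced by $z$. Part (i) uses the exponential weights of Davies (1989).

**Lemma B3.** *Let $z\in[0,2]$ and $\gamma\ge0$.*

*(i) For $\operatorname{Re}w>0$,*

$$\|e^{\pm\gamma d(\cdot,z)}P_wk\|\le\exp\Big\{\frac{\bar a\gamma^2|w|^2}{\operatorname{Re}w}\Big\}\,\|e^{\pm\gamma d(\cdot,z)}k\|.$$

*(ii) For $|\arg w|\le\pi/6$, $s=|w|\le1$, $i,j\in\{0,1\}$ and $\delta>0$,*

$$|(L^iP_wk)^{(j)}(z)|\le C_\delta\,s^{-i}\ell_z(s)^{-j}V_z(s)^{-1/2}\exp\Big\{\frac{(\bar a+\delta)\gamma^2s^2}{\operatorname{Re}w}\Big\}\|e^{-\gamma d(\cdot,z)}k\|.$$

**Proof.** (i) Let $\varphi$ be a bounded truncation of $\pm\gamma d(\cdot,z)$, so that $v\varphi'^2\le\bar a\gamma^2$. Let $u_\tau=P_{\tau e^{\mathrm i\vartheta}}k$ with $\vartheta=\arg w$. Put $Y=\|e^\varphi u_\tau\|$ and $Z^2=\int Se^{2\varphi}|u_\tau'|^2$. Then

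$$\frac{d}{d\tau}Y^2\le-2Z^2\cos\vartheta+4\sqrt{\bar a}\,\gamma YZ\le\frac{2\bar a\gamma^2}{\cos\vartheta}Y^2.$$

Integrate and remove the truncation.

(ii) Write $\ell=\ell_z(s)$ and $V=V_z(s)$. We first show that, for $u$ in the domain of all powers of $L$,

$$|u(z)|+\ell|u'(z)|\lesssim V^{-1/2}\sum_{i\le C}s^i\|L^iu\|_{L^2(\mathcal I,\pi)}, \tag{18}$$

where $\mathcal I$ is an interval on which $d(\cdot,z)\lesssim\sqrt s$.

If $z\ge4s$, take $\mathcal I=[z-\ell/2,z+\ell/2]$. On this interval $S$ and $f$ vary by bounded factors, and $S/f\asymp\ell^2/s$. Integrating $(Su')'=fLu$ twice gives

$$u(y)=u(z)+u'(z)\int_z^y\frac{S(z)}{S}+O\big(sV^{-1/2}\|Lu\|_{L^2(\mathcal I,\pi)}\big).$$

The first two terms together have $L^2(\mathcal I,\pi)$ norm $\gtrsim V^{1/2}(|u(z)|+\ell|u'(z)|)$. This proves (18) in this case.

If $z<4s$, take $\mathcal I=[0,5s]$ and rescale to $s=1$. Normalize the right side of (18) to one. The flux identity and the Cauchy–Schwarz inequality give $|u'(y)|\lesssim y^{-\nu/2}$. In general:

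- $|u'|\lesssim y^{-\alpha}$ implies $|u|\lesssim y^{-(\alpha-1/2)_+}$, since the $L^2$ norm controls $u$ at some point of $[1,5]$;
- $|Lu|\lesssim y^{-\alpha}$ with $0\le\alpha\le\nu/2$ implies $|u'|\lesssim y^{-\alpha}$, by the flux identity.

Start with $L^{\lceil\nu\rceil+1}u$ and apply these implications downward. The exponent reaches zero, so $u$ and $u'$ are bounded. This proves (18).

Apply (18) to $L^iP_wk$. Bound $L^lP_wk=\partial_w^lP_wk$ by (i) and Cauchy's formula on a circle around $w$, whose radius is a sufficiently small multiple of $s$. Inserting the weight on $\mathcal I$ costs a factor $e^{C\gamma\sqrt s}\le C_\delta e^{\delta\gamma^2s/2}$. This proves (ii). ■

## References

[1] Ben Alaya, M., A. Kebaier, and N. K. Tran (2017): "Local Asymptotic Properties for Cox-Ingersoll-Ross Process with Discrete Observations," arXiv:1708.07070.

[2] Chapman, D. A., and N. D. Pearson (2000): "Is the Short Rate Drift Actually Nonlinear?," *Journal of Finance*, 55, 355–388.

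[3] Chen, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

[4] Chen, S. X. (2002): "Local Linear Smoothers Using Asymmetric Kernels," *Annals of the Institute of Statistical Mathematics*, 54, 312–323.

[5] Chorowski, J. (2018): "Nonparametric Volatility Estimation in Scalar Diffusions: Optimality across Observation Frequencies," *Bernoulli*, 24; arXiv:1507.07139.

[6] Cox, J. C., J. E. Ingersoll, Jr., and S. A. Ross (1985): "A Theory of the Term Structure of Interest Rates," *Econometrica*, 53, 385–407.

[7] Davies, E. B. (1989): *Heat Kernels and Spectral Theory*. Cambridge: Cambridge University Press.

[8] Ethier, S. N. (1978): "Differentiability Preserving Properties of Markov Semigroups Associated with One-Dimensional Diffusions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45, 225–238.

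[9] Fan, J., and C. Zhang (2003): "A Reexamination of Diffusion Estimators with Applications to Financial Model Validation," *Journal of the American Statistical Association*, 98, 118–134.

[10] Gaïffas, S. (2005): "Convergence Rates for Pointwise Curve Estimation with a Degenerate Design," *Mathematical Methods of Statistics*, 14, 1–27.

[11] Gobet, E., M. Hoffmann, and M. Reiß (2004): "Nonparametric Estimation of Scalar Diffusions Based on Low Frequency Data," *Annals of Statistics*, 32, 2223–2253.

[12] Gospodinov, N., and M. Hirukawa (2008): "Time Series Nonparametric Regression Using Asymmetric Kernels with an Application to Estimation of Scalar Diffusion Processes," Discussion Paper CIRJE-F-573.

[13] Hagmann, M., and O. Scaillet (2007): "Local Multiplicative Bias Correction for Asymmetric Kernel Density Estimators," *Journal of Econometrics*, 141, 213–249.

[14] Hoffmann, M. (1999): "Adaptive Estimation in Diffusion Processes," *Stochastic Processes and Their Applications*, 79, 135–163.

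[15] Karlin, S., and J. McGregor (1959): "Coincidence Probabilities," *Pacific Journal of Mathematics*, 9, 1141–1164.

[16] Lindvall, T., and L. C. G. Rogers (1986): "Coupling of Multidimensional Diffusions by Reflection," *Annals of Probability*, 14, 860–872.

[17] Muckenhoupt, B. (1972): "Hardy's Inequality with Weights," *Studia Mathematica*, 44, 31–38.

[18] Nickl, R. (2024): "Consistent Inference for Diffusions from Low Frequency Measurements," *Annals of Statistics*, 52; arXiv:2210.13008.

[19] Ouimet, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target," arXiv:2602.10103.

[20] Stanton, R. (1997): "A Nonparametric Model of Term Structure Dynamics and the Market Price of Interest Rate Risk," *Journal of Finance*, 52, 1973–2002.
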